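# Incremental Space-Filling: Which Budgets Can Share a Low-Discrepancy Design?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-discrepancy design built for one budget is more uniform than a sequence which must be good at every budget. In parallel hyperparameter search the natural requirement lies in between: workers arrive in batches, and the design should be good after each batch. We determine the cost of this requirement. We prescribe an arbitrary tolerance for each budget and characterize, up to constant factors, the tolerances which nested designs can meet. The criterion depends only on the orders of magnitude of the differences between budgets. It is sharp for the $L_p$ discrepancy, $1<p<\infty$, in every dimension, provided that an arbitrarily small fixed fraction of each batch may stay idle. A companion criterion is sharp for the star discrepancy in dimension one, with no idle workers. In particular, with or without idle workers, growing a design of size $n$ by steps of size $h$ costs a factor $\sqrt{\log(2n/h)}$, and the sum-of-digits factor in the Dick–Pillichshammer bound is optimal.

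**Table 1.** Price of incrementality: the best attainable unnormalized $L_p$ discrepancy over a set of budgets, divided by $(\log n)^{(d-1)/2}$, up to constants. Bold entries are contributions of this paper.

| Budgets | Price | Construction uses idle workers | Source |
|---|---|---|---|
| A single $n$ | $1$ | no | Roth, Schmidt, Chen |
| All $n\le N$ | $\sqrt{\log N}$ | no | Proinov, Dick et al. |
| Multiples of $h=2^a$ in $[N,2N]$ | $\sqrt{\log(2N/h)}$ | no | **lower bound: Cor. 1** |
| At most $k$ binary ones | $\sqrt k$ | no | **lower bound: Cor. 2** |
| Worst set of $m$ budgets | $\sqrt{\log 2m}$ | yes | **Cor. 2** |
| Any set $B$ | Eq. (3) | yes | **Theorem 1** |

## 1 Introduction

In one-shot optimization all candidate points are chosen before any of them is evaluated, and low-discrepancy designs are a standard way to choose them [Bousquet et al., 2017]. Cauwet et al. [2019] compare samplers by their discrepancy and also by their *incrementality*, the possibility of enlarging a sample when further workers become free. In their comparison, Halton can grow by one point, Latin hypercube sampling by doubling, and jittered sampling by a factor $2^d$. Hammersley has the best discrepancy, but is reported not to be incremental by polylogarithmic steps.

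These are properties of particular samplers. We ask the question for all samplers at once: *for which sets of budgets can nested designs be as uniform as designs built separately, and how much is lost for the other sets?*

**Contributions.** We attach a combinatorial quantity to any assignment of tolerances to budgets, and prove that it bounds the discrepancy of every incremental design from below (Section 3). We then attain this bound (Section 4). The construction keeps one fixed sequence and changes the times at which its points are handed out, so that demanding budgets correspond to sample sizes with simple binary expansions. Section 5 evaluates the price for several schedules.

**Point sets vs sequences: the two ends of incrementality.** For a single budget, the optimal unnormalized $L_p$ discrepancy has order $(\log n)^{(d-1)/2}$ [Roth, 1954; Schmidt, 1977; Chen, 1980]. For all budgets together it has order $(\log n)^{d/2}$ [Proinov, 1986; Dick and Pillichshammer, 2014; Dick et al., 2017]. See Kritzer et al. [2026] for the periodic case.

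Two earlier results between these ends are close to ours. Dick and Pillichshammer [2014] give a sequence with $L_2$ discrepancy $O((\log n)^{(d-1)/2}\sqrt{s_2(n)})$, where $s_2$ is the binary sum of digits. Owen [2016] shows that equal-weight extensible rules with an optimal error rate $n^{-\alpha}$, $\alpha>1$, need geometrically growing budgets. His constraint does not apply to discrepancy, where $\alpha=1$ and only logarithms are at stake.

In dimension one, Schmidt [1972b] proved the logarithmic lower bound for the star discrepancy of sequences. A dual problem, which restricts the test intervals instead of the budgets, was studied by Schmidt [1972a], Tijdeman and Wagner [1980], Halász [1981] and Tijdeman and Voorhoeve [1981]. Our Theorem 2 is a relative of their results. Measuring a set by the binary trees it contains is also familiar from directional maximal operators [Bateman, 2009].

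## 2 Incremental designs

**Performance measure.** For a finite multiset $X\subset[0,1]^d$ and $y\in[0,1]^d$, let
$$D_X(y)=\#\{x\in X: x_i<y_i\text{ for all }i\}-|X|\,y_1\cdots y_d .$$
The $L_p$ discrepancy is $\|D_X\|_p$, and $p=\infty$ gives the star discrepancy. We do not divide by $|X|$.

**Designs and slack.** Workers $1,2,\dots$ arrive in order. Each receives one point or stays idle. We write $X_n$ for the points received by the first $n$ workers, and $D_n=D_{X_n}$, so that $D_0=0$. The design has *slack* $\varepsilon$ if at most $\lceil\varepsilon k\rceil$ of any $k$ consecutive workers are idle. This constrains every batch, however small it is compared with $n$. A design with slack $0$ is an ordinary sequence.

**Profiles.** A *profile* is a function $\varphi:\{1,2,\dots\}\to[1,\infty]$, not identically infinite. The value $\varphi(n)$ is the tolerance at budget $n$, and is infinite if that budget does not matter. No regularity is assumed. Define
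$$A_{p,\varepsilon}(\varphi)=\inf_{\text{designs with slack }\varepsilon}\ \sup_{n\ge1}\frac{1+\|D_n\|_p}{\varphi(n)} .$$

**Scales.** The *scale* $\operatorname{sc}(k)$ of a positive integer is its number of binary digits, so $\operatorname{sc}(k)=j$ means $2^{j-1}\le k<2^j$. For a finite set $F$ of positive integers, put
$$S(n,F)=\{\operatorname{sc}|n-m| : m\in F\cup\{0\},\ m\ne n\},\qquad W(n,F)=\sum_{j\in S(n,F)}j^{d-1}.$$
Each scale at which $n$ has a neighbor is counted once. Finally, let
$$\kappa(\varphi)=\sup_{F}\ \min_{n\in F}\frac{W(n,F)}{\varphi(n)}, \tag{1}$$
where $F$ ranges over the nonempty finite sets of positive integers.

**Conventions.** Logarithms are in base 2. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $p$.

## 3 Theory: are all sets of budgets equal?

Our main results say that (1) is the only obstruction to incrementality. They are deduced at the end of Section 4 from three properties. The lemmas and properties are proved in the supplementary material (SM), which follows the references.

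**Theorem 1.** *Let $d\ge1$, $1<p<\infty$ and $0<\varepsilon\le\frac12$. For every profile $\varphi$,*
$$\sqrt{\kappa(\varphi^2)}\ \lesssim\ A_{p,\varepsilon}(\varphi)\ \lesssim\ \sqrt{\log(1/\varepsilon)\,\kappa(\varphi^2)} .$$
*The lower bound also holds for $\varepsilon=0$. Moreover, $A_{\infty,\varepsilon}(\varphi)\lesssim\log(1/\varepsilon)\,\kappa(\varphi)$.*

**Theorem 2.** *Let $d=1$. For every profile $\varphi$, we have $A_{\infty,0}(\varphi)\asymp\kappa(\varphi)$.*

For the lower bounds, we convert the scales of a set $F$ into a tree of well separated budgets.

**Lemma 1.** *Let $F$ be finite with $\max F\ge4$. There is a finite rooted tree whose leaves are distinct elements of $F\cup\{0\}$, with the following properties.*

*(a) Each internal node has two children and a scale $i\ge3$. Scales decrease along paths, and the root has scale $\operatorname{sc}(\max F)$.*

*(b) The leaves below a node of scale $i$ span a distance at most $2^{i+1}$. Those below one child exceed those below the other by at least $2^{i-2}$.*

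*(c) Every leaf $n$ satisfies $W(n,F)\lesssim w(n)$, where $w(n)$ is the sum of $i^{d-1}$ over the internal nodes above $n$.*

Along a random descent in this tree, the conditional mean of $D_n$ is a martingale. Each increment is a discrepancy function of a weighted point set, so Roth's method applies to it. The contributions of the increments add up.

**Property 1 (Lower bound).** *Consider a design with slack $\frac12$, a nonempty finite set $F$, and $1<p<\infty$. Some $n\in F$ satisfies*
$$(1+\|D_n\|_p)^2\gtrsim W(n,F).$$
*If $d=1$, some $n\in F$ satisfies $1+\|D_n\|_\infty\gtrsim W(n,F)$. Both statements hold for random designs, with $(\mathbb E\|D_n\|_p^p)^{1/p}$ and $\mathbb E\|D_n\|_\infty$ respectively.*

## 4 Theory of retiming: bisection & idle workers

**The underlying sequence.** For an integer $M=\sum_j\delta_j2^j\ge0$ written in binary, with $\delta_{-1}=0$, let
$$J(M)=\{j\ge0:\delta_j\ne\delta_{j-1}\}.$$
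The following lemma is a signed-digit version of the estimates of Dick and Pillichshammer [2014] and Dick et al. [2017]. It uses the digit interlacing of Dick [2008].

**Lemma 2.** *There is a sequence in $[0,1)^d$ whose first $M$ points $Z_M$ satisfy, for all $M$ and $1<p<\infty$,*
$$\|D_{Z_M}\|_p^2+\|D_{Z_M}\|_\infty\lesssim\sum_{j\in J(M)}(j+1)^{d-1}.$$

The digits of a budget have no reason to reflect its position among the other budgets. The rest of the construction brings the two into agreement.

**Bisection by priority.** Fix $N$ and a total order $\prec$ on $\{1,\dots,N-1\}$, and let $P(n)=\{m:m\prec n\}$. Starting from $[0,N]$, cut each interval $[a,b]$ of length $\ell\ge2$ in two, as follows. Let $m$ be the $\prec$-first integer in $(a,b)$.

- If $m$ is at distance at least $\ell/8$ from both ends, cut at $m$. This is a *primary* cut.
- Otherwise cut at $\lfloor(a+b)/2\rfloor$. This is an *auxiliary* cut, and it occurs only if $\ell>8$.

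Both children have length between $\ell/8$ and $7\ell/8$. In each child, the new cut point is the *younger* endpoint and the other endpoint is the *older* one. In the root, $0$ is older. The *old child* of an interval is the child containing its older endpoint, and the other is the *young child*.

Fix $1\le n<N/8$. Let $I_0\supset\dots\supset I_T$ be the intervals having $n$ in their interior. Write $\ell_t$, $c_t$ and $e_t$ for the length, the cut point and the older endpoint of $I_t$. Thus $c_T=n$. A step $t<T$ is a *turn* if $I_{t+1}$ is the young child of $I_t$. Step $0$ is not a turn. Let $t_1<\dots<t_q$ be the turns, and put $t_{q+1}=T$.

We have $e_t=0$ for $t\le t_1$, and $e_t=c_{t_i-1}$ for $t_i<t\le t_{i+1}$. Start from $c_T$ and pass repeatedly from $c_t$ to $e_t$ until $0$ is reached. This gives a set $U\subset\{t_1-1,\dots,t_q-1,T\}$ such that
$$G(n)=\sum_{t\in U}\big(G(c_t)-G(e_t)\big)\quad\text{for every function $G$ with }G(0)=0. \tag{2}$$

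**Lemma 3 (Few turns).** $\displaystyle\sum_{i=1}^{q+1}\operatorname{sc}(\ell_{t_i})^{d-1}\lesssim W(n,P(n))$.

**Retiming.** We now shorten the intervals slightly, so that each difference in (2) becomes a number with few significant digits. Rounding to a fixed precision would let the errors accumulate, and some batches would be overfull or too empty. We therefore adapt the precision. It increases at turns and relaxes between them, and its total cost is proportional to the number of turns.

**Property 2 (Retiming).** *Let $0<\varepsilon\le\frac12$. There is $g:\{0,\dots,N\}\to\mathbb R$, with $g(0)=0$ and all increments $g(n)-g(n-1)$ in $(1-\varepsilon,1)$, such that for $1\le n<N/8$,*
$$\sum_{j\in J(\lfloor g(n)\rfloor)}(j+1)^{d-1}\lesssim\log(1/\varepsilon)\,W(n,P(n)).$$

In dimension one, points can be distributed directly along the bisection.

**Property 3 (No idle workers).** *If $d=1$, there is a sequence of $N$ points with $\|D_n\|_\infty\lesssim W(n,P(n))$ for $1\le n<N/8$.*

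**Proof of Theorems 1 and 2.** The lower bounds follow from Property 1 and definition (1).

For the upper bounds, let $\psi=\varphi^2$ if $p<\infty$ and $\psi=\varphi$ if $p=\infty$. Assume $\kappa(\psi)<\infty$. We use a smallest-last ordering, as Matula and Beck [1983] do for graphs. Start with $F=\{1,\dots,N-1\}$. Choose $n\in F$ with $W(n,F)\le\kappa(\psi)\psi(n)$, place it after the other elements of $F$, remove it, and repeat. The resulting order satisfies
$$1\le W(n,P(n))\le\kappa(\psi)\psi(n)\qquad(1\le n<N).$$

For Theorem 1, take $X_n=Z_{\lfloor g(n)\rfloor}$. Each worker receives at most one point. Fewer than $\varepsilon k+1$ of any $k$ consecutive workers are idle, so the design has slack $\varepsilon$. Lemma 2 and Property 2 give the required bounds for $n<N/8$. For Theorem 2, use Property 3.

Finally let $N\to\infty$ along a diagonal subsequence. In the first case the idle pattern stabilizes on every initial segment. In the second case each point converges, and the one-dimensional star discrepancy is continuous in the points. ∎

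## 5 Examples

For a nonempty set $B$ of budgets, let $\varphi_B(n)=\operatorname{sc}(n)^{(d-1)/2}$ on $B$ and $\varphi_B=\infty$ elsewhere. The *price* of $B$ is $A_{p,\varepsilon}(\varphi_B)$, for $1<p<\infty$. For fixed $0<\varepsilon\le\frac12$, Theorem 1 says that it has the order of
$$\Big(\sup_{F\subset B}\ \min_{n\in F}\ \sum_{j\in S(n,F)}\big(j/\operatorname{sc}(n)\big)^{d-1}\Big)^{1/2}. \tag{3}$$

### 5.1 When the budget grows by regular steps

**Corollary 1.** *Let $1\le h\le N$, and suppose that $B$ meets every run of $h$ consecutive integers in $[N,2N]$. Every design with slack $\frac12$, in particular every sequence, has a budget $n\in B\cap[N,2N]$ with*
$$1+\|D_n\|_p\gtrsim \operatorname{sc}(N)^{(d-1)/2}\sqrt{\log(2N/h)} .$$
*If $h$ is a power of two, the sequence of Lemma 2 satisfies the reverse inequality at all multiples of $h$ in $[N,2N]$.*

*Proof.* Take $F=B\cap[N,2N]$. Every $n\in F$ is at distance at least $N/2$ from one end of $[N,2N]$. Hence $S(n,F)$ contains all $j$ with $2h\le2^j\le N/2$, as well as $\operatorname{sc}(n)$. This gives $W(n,F)\gtrsim\operatorname{sc}(N)^{d-1}\log(2N/h)$, and Property 1 applies. Conversely, $J(n)\subset[\log h,\operatorname{sc}(n)]$ when the power of two $h$ divides $n$. ∎

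Thus no sampler, random or deterministic, keeps the optimal $L_p$ order along nested budgets with $n_{k+1}/n_k\to1$. Steps of size $n^{0.99}$ already cost the same order as steps of size one.

### 5.2 When the budget grows irregularly

**Corollary 2.** *Items (i) and (ii) hold for every $0\le\varepsilon\le\frac12$. In (iii) and (iv), $0<\varepsilon\le\frac12$ is fixed and the constants may depend on it.*

*(i) The set $\{n:s_2(n)\le k\}$ has price $\asymp\sqrt k$.*

*(ii) For $0<\rho<1$, the set $\{2^a+i: a\ge1,\ 0\le i<2^{a^\rho}\}$ has finite price if and only if $\rho\le1-1/d$.*

*(iii) Any budgets with $n_{k+1}\ge(1+\delta)n_k$, where $0<\delta\le\frac12$, have price $O(\sqrt{\log(1/\delta)})$.*

*(iv) Any $m$ budgets have price $O(\sqrt{\log 2m})$, and this order is attained.*

*Proof.* (i) We have $|J(n)|\le2k$, so Lemma 2 gives the upper bound. The set contains all multiples of $2^a$ in $[2^{a+k-1},2^{a+k}]$, for every $a$. Corollary 1 gives the lower bound, at arbitrarily large budgets.

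(ii) For $n$ in the $a$-th cluster, $J(n)\subset[0,a^\rho+1]\cup\{a,a+1\}$. Lemma 2 gives $\|D_n\|_p^2\lesssim a^{\rho d}+a^{d-1}$. If $F$ is this cluster, then $W(n,F)\gtrsim a^{\rho d}$ for all $n\in F$, and Property 1 gives the converse.

(iii) In (3), take $n=\max F$. Its distances to the other elements of $F\cup\{0\}$ lie in $[\delta n/2,n]$.

(iv) Let $F\subset B$. The case $\max F\le3$ is trivial, so apply Lemma 1. The child of the root carrying the larger leaves has at most $m$ leaves, all at least $\max F/4$. One of them, $n$, is at most $\log m$ levels below this child. By (c), $W(n,F)\lesssim\operatorname{sc}(n)^{d-1}\log2m$. For sharpness, apply Corollary 1 to an arithmetic progression. ∎

By (ii), when $d\ge2$ each doubling may be followed by $2^{(\log n)^{1-1/d}}$ single additions at no cost in order. This exceeds every power of $\log n$.

## 6 Conclusion

**Theoretical results.** The price of incrementality is governed by the scales of the differences between budgets. The bounds for point sets and for sequences are the two extreme cases of Theorem 1.

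Two questions are not settled here. First, for $d\ge2$ we do not know whether the upper bound for arbitrary profiles holds with $\varepsilon=0$. Second, for the star discrepancy with $d\ge2$, finiteness of (3) suffices for keeping Hammersley's order $(\log n)^{d-1}$ with positive slack, but we do not prove that it is necessary.

**Practical recommendations.** Our results concern orders of magnitude, and we have not optimized the constants. They suggest enlarging a design by a fixed percentage at a time, since the price grows very slowly as that percentage decreases. When the batch sizes are imposed and known in advance, retiming attains the optimal order while leaving only a small fraction of each batch idle.

## Supplementary material

### A. Classical tools

A *shape* is a vector $k\in\{-1,0,1,\dots\}^d$. Put $k_i^+=\max(k_i,0)$ and $|k|=\sum_i k_i^+$. The boxes $R$ of shape $k$ are the $2^{|k|}$ half-open dyadic boxes with sides $2^{-k_i^+}$. The Haar function $h_R$ is supported on $R$ and is a product over the coordinates. Its $i$-th factor is $1$ if $k_i=-1$. Otherwise it is $+1$ on the left half of the $i$-th side and $-1$ on the right half. Let
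$$\Delta_kf=\sum_{R\text{ of shape }k}|R|^{-1}\langle f,h_R\rangle h_R .$$

The product Littlewood–Paley inequality states that $\|f\|_p\asymp\|(\sum_k|\Delta_kf|^2)^{1/2}\|_p$ for $1<p<\infty$; see Bilyk [2011]. With Minkowski's inequality it gives
$$\|f\|_p^2\gtrsim\sum_k\|\Delta_kf\|_p^2\quad(1<p\le2),\qquad \|f\|_p^2\lesssim\sum_k\|\Delta_kf\|_p^2\quad(2\le p<\infty). \tag{4}$$

We also use the uniform convexity of $L_p$, $1<p\le2$, on any measure space [Ball et al., 1994]:
$$\tfrac12\big(\|f_0\|_p^2+\|f_1\|_p^2\big)\ge\Big\|\frac{f_0+f_1}2\Big\|_p^2+(p-1)\Big\|\frac{f_1-f_0}2\Big\|_p^2 . \tag{5}$$

### B. Proof of Lemma 1

A node is a pair $(x,j)$, with center $x\in F\cup\{0\}$. The root is $(0,\infty)$. If $S(x,F)\cap[3,j]$ is empty, the node is a leaf, labelled $x$. Otherwise its scale $i$ is the largest element of this set. We then choose $m\in F\cup\{0\}$ with $\operatorname{sc}|x-m|=i$, and give the node the children $(x,i-4)$ and $(m,i-4)$. This proves (a).

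The leaves below a node of scale $i$ are within $2^i(1+2^{-4}+\cdots)=\frac{16}{15}2^i$ of its center. Those below either child are therefore within $2^i/15$ of the center of that child. The two centers are at a distance in $[2^{i-1},2^i)$. This proves (b), and shows that the leaves are distinct.

For (c), let $n$ be a leaf and let $s\in S(n,F)$, $s\ge3$. It suffices to show that some scale $i$ on the path to $n$ satisfies $i-4\le s\le i+2$. Suppose not. Then every scale on the path is at least $s+5$ or at most $s-3$.

Let $(x,j)$ be the first node on the path which does not have a scale at least $s+5$. Then $j\ge s+1$. This node is not the leaf, since $s\in S(n,F)\cap[3,j]$. So it has a scale $i\le s-3$, and $|x-n|<2^{s-2}$. Choose $m\in F\cup\{0\}$ with $\operatorname{sc}|n-m|=s$. Then
$$2^{s-2}<|x-m|<2^{s+1}.$$
Hence $S(x,F)$ meets $[s-1,s+1]\subset(i,j]$, which contradicts the maximality of $i$. ∎

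### C. Proof of Property 1

The statement is trivial if $\max F\le3$. Otherwise take the tree of Lemma 1. Let $\mathbf E$ denote expectation over the leaf reached by fair coin tosses.

At a node of scale $i$, number the children $0$ and $1$, with the larger leaves below child $1$. By (b) and the slack condition:

- at most $2^{i+1}$ points are added between the smallest and the largest leaf below the node;
- at least $2^{i-3}$ points are added between the largest leaf of child $0$ and the smallest leaf of child $1$.

**Finite $p$.** By monotonicity of the norms, we may assume $p\le2$. For a node $v$, let $f_v$ be the mean of $D_n$ over a random descent from $v$. At an internal node $f_v=(f_0+f_1)/2$, and
$$f_1(y)-f_0(y)=\sum_x\omega_x\big(\mathbf 1[x<y]-y_1\cdots y_d\big),$$
where $x<y$ is meant coordinatewise. The sum has at most $2^{i+1}$ terms, with $\omega_x\ge0$ and $\sum_x\omega_x\ge2^{i-3}$.

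Take a shape $k$ with nonnegative entries and $|k|=i+2$. At least half of its boxes contain none of these points. For such a box $R$, each indicator $\mathbf 1[x<\cdot\,]$ is orthogonal to $h_R$, while $|\langle y_1\cdots y_d,h_R\rangle|=4^{-d}|R|^2$. Hence, on $R$,
$$|\Delta_k(f_1-f_0)|=4^{-d}|R|\sum_x\omega_x\ge4^{-d}2^{-5}.$$
There are $\gtrsim i^{d-1}$ such shapes, so (4) gives $\|f_1-f_0\|_p^2\gtrsim i^{d-1}$.

Applying (5) at every internal node, we obtain
$$\mathbf E\|D_n\|_p^2\ge c\,\mathbf E\,w(n)$$
with $c=c(d,p)>0$. Some leaf therefore satisfies $\|D_n\|_p^2\ge c\,w(n)>0$. This leaf is not $0$, so it belongs to $F$, and (c) concludes.

For a random design, the bound on $f_1-f_0$ holds for each realization. We then apply (5) on the product of the probability space and the cube.

**Star discrepancy, $d=1$.** We use upper envelopes, following the method of Schmidt [1972b] and Tijdeman and Wagner [1980]. Put
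$$u_v(y)=\max_{n\text{ below }v}\big(D_n(y)-\|D_n\|_\infty\big)\le0 .$$
At a node of scale $i$, the points common to all its leaves produce the same jumps in $u_0$ and $u_1$. So $u_1-u_0$ has at most $2^{i+1}$ jumps. Between jumps it is continuous and piecewise linear, with all slopes at most $-2^{i-3}$.

On a jump-free interval of length $z$, the integral of $|u_1-u_0|$ is thus at least $2^{i-3}z^2/4$. By Cauchy–Schwarz,
$$\int_0^1|u_1-u_0|\ge\frac{2^{i-3}}{4(2^{i+1}+1)}\ge\frac1{68}.$$
Since $u_v=\frac12(u_0+u_1)+\frac12|u_1-u_0|$, induction along the tree gives
$$0\ge\int_0^1u_{\rm root}\ge-2\,\mathbf E\|D_n\|_\infty+\frac1{136}\mathbf E\,w(n).$$
Here $w(n)$ is the depth of $n$. We conclude as before, after taking expectations if the design is random. ∎

### D. Proof of Lemma 2

A *block* of size $2^j$ is a range of indices $[a2^j,(a+1)2^j)$, $a\ge0$. Take Sobol's sequence in dimension $2d$. Its coordinates have finite binary expansions, and there is $\tau=\tau(d)$ with the following property [Sobol', 1967; Niederreiter, 1992, Ch. 4]. In every block of size $2^j$, any selection of leading digits of the $2d$ coordinates, at most $j-\tau$ in total, is exactly equidistributed.

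Form the $i$-th coordinate of our sequence by alternating the digits of Sobol's coordinates $2i-1$ and $2i$. A box of shape $k$ is specified by $|k|$ leading Sobol' digits. It therefore contains at most $2^\tau\max(1,2^{j-|k|})$ points of a block $Y$ of size $2^j$, and exactly $2^{j-|k|}$ if $|k|\le j-\tau$. For $j\ge\tau$ this says that $Y$ is a $(\tau,j,d)$-net. The standard bound for nets [Niederreiter, 1992, Ch. 4], or the trivial bound if $j<\tau$, gives
$$\|D_Y\|_\infty\lesssim(j+1)^{d-1}. \tag{6}$$

**One block.** Assume $p\ge2$, without loss of generality. We claim that
$$\|\Delta_kD_Y\|_p\lesssim2^{-|s|/p},\qquad s=j-|k|. \tag{7}$$
The coefficient of $h_R$ in $\Delta_kD_Y$ is
$$\sum_{x\in Y}Q_R(x)-2^j\int Q_R,\qquad\text{where } Q_R(x)=|R|^{-1}\int\mathbf 1[x<y]\,h_R(y)\,dy.$$
Note that $|Q_R|\le\mathbf 1_R$.

If $s<0$, this coefficient is $O(1)$ on the boxes which meet $Y$, and these have total volume at most $2^s$. It is $O(2^s)$ on the other boxes. This proves (7) for $s<0$.

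Let $s\ge0$, and let $r_l(x)$ be $-1$ raised to the $l$-th binary digit of $x$. The function $Q_R$ is a product over the coordinates. For $k_i=-1$ and $k_i\ge0$ respectively, its factor on the side $R_i$ is
$$\frac12+\sum_{l\ge1}2^{-l-1}r_l,\qquad -\mathbf 1_{R_i}\Big(\frac14-\sum_{l\ge2}2^{-l-1}r_{k_i+1}r_{k_i+l}\Big).$$
Hence $Q_R=\sum_{l\in\mathbb N_0^d}2^{-|l|}Q_{R,l}$, where $|Q_{R,l}|\le\mathbf 1_R$. In coordinate $i$, the function $Q_{R,l}$ depends only on the digits $1,\dots,k_i^++1$ and $k_i^++l_i$. These are determined by at most $k_i^++l_i/2+2$ leading Sobol' digits.

So $Y$ integrates $Q_{R,l}$ exactly when $|l|\le2(s-\tau-2d)$. For the other $l$, the error is $O(2^s)$ by the bound on the number of points in $R$. The coefficient is therefore
$$\lesssim2^s\sum_{|l|>2(s-\tau-2d)}2^{-|l|}\lesssim(s+1)^{d-1}2^{-s}\lesssim2^{-s/2}$$
in absolute value. This proves (7).

**A prefix.** We have $M=\sum_j(\delta_{j-1}-\delta_j)2^j$. The partial sum over $j\ge i$ equals $\sum_{j\ge i}\delta_j2^j+\delta_{i-1}2^i$, which is a nonnegative multiple of $2^i$. Thus
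$$D_{Z_M}=\sum_{j\in J(M)}\pm D_{Y_j},$$
where $Y_j$ is a block of size $2^j$. The star bound follows from (6).

The sum $\sum_j2^{-|j-|k||/p}$ is bounded uniformly in $k$, and there are $O((a+1)^{d-1})$ shapes with $|k|=a$. So (4) and (7) give
$$\|D_{Z_M}\|_p^2\lesssim\sum_k\Big(\sum_{j\in J(M)}2^{-|j-|k||/p}\Big)^2\lesssim\sum_{j\in J(M)}\sum_k2^{-|j-|k||/p}\lesssim\sum_{j\in J(M)}(j+1)^{d-1}.\qquad∎$$

### E. Proof of Lemma 3

Call a step $t$ *seen* if some $m\in P(n)\cup\{0\}$ satisfies $\ell_t/16\le|n-m|\le\ell_t$. Since $\ell_{t+1}\le\frac78\ell_t$, each scale in $S(n,P(n))$ accounts for $O(1)$ seen steps. Therefore
$$\sum_{t\text{ seen}}\operatorname{sc}(\ell_t)^{d-1}\lesssim W(n,P(n)). \tag{8}$$

Every primary cut $c_t$ with $t<T$ belongs to $P(n)$, because $n$ is interior to $I_t$. At a step $t=t_i$, $1\le i\le q+1$, the point $n$ lies in the closed young child, so $|n-e_t|\ge\ell_t/8$. Thus $t_i$ is seen whenever $e_{t_i}$ is $0$ or a primary cut. In particular, $t_1$ is seen.

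We claim that for $1\le i\le q-1$, some step in $[t_i-1,t_{i+2}]$ is seen. Put $t=t_i-1$, so that $I_{t+2}$ has endpoints $c_t$ and $c_{t+1}$. There are three cases.

1. *The cut $c_t$ is primary.* Since $e_{t_{i+1}}=c_t$, step $t_{i+1}$ is seen.

2. *The cut $c_{t+1}$ is primary.* If $t+2$ is a turn, then $t+2=t_{i+1}$ and $e_{t_{i+2}}=c_{t+1}$, so $t_{i+2}$ is seen. Otherwise $n$ lies in the old child of $I_{t+2}$. Then $|n-c_{t+1}|\ge\ell_{t+2}/8$, so $t+2$ is seen.

3. *Both cuts are auxiliary.* Let $m$ be the $\prec$-first integer inside $I_t$. Then $|m-c_t|>3\ell_t/8-1/2$, while $|n-c_t|\le\ell_{t+2}-1\le(\ell_t-1)/4$. Hence $|n-m|>\ell_t/8-1/4\ge\ell_t/16$. In particular $m\ne n$, so $m\in P(n)$ and $t$ is seen.

The seen step found for $i$ has length at least $\ell_{t_{i+2}}$, and each step serves at most four values of $i$. So (8) bounds the terms of index at least $3$ in the lemma. The first two terms are each at most the term of the seen step $t_1$. ∎

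### F. Proof of Property 2

Write $H=\log(1/\varepsilon)\ge1$.

**Construction.** Set $g(0)=0$ and $g(N)=(1-\varepsilon/2)N$. Suppose that $g$ is defined at the ends of an interval $I$ of the bisection, of length $\ell\ge2$. Let $\lambda$ be the slope of $g$ between these ends. Define the *margin*
$$\sigma=\min\big(1-\lambda,\ \lambda-(1-\varepsilon)\big)\le\varepsilon/2,$$
and assume inductively that it is positive.

Let $c$ be the cut point of $I$ and $e$ its older endpoint. Give the old child the slope $\lambda+\eta$ if $\lambda\le1-\varepsilon/2$, and $\lambda-\eta$ otherwise, for some $\eta\in[\sigma/28,\sigma/14]$. As $\eta$ varies, $g(c)-g(e)$ covers an interval of length at least $\ell\sigma/224$. We can therefore choose $\eta$ so that
$$g(c)-g(e)\in2^\beta\mathbb Z,\qquad\beta=\lfloor\log(\ell\sigma)\rfloor-8. \tag{9}$$
The exponent $\beta$ may be negative.

The slope of the young child moves away from $1-\varepsilon/2$ by at most $7\eta\le\sigma/2$. The margin of the old child is $\min(\sigma+\eta,\varepsilon-\sigma-\eta)$. Hence
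$$\frac\sigma2\le\sigma_{\rm young}\le\sigma,\qquad\min\Big(\frac{29}{28}\sigma,\frac\varepsilon4\Big)\le\sigma_{\rm old}\le\frac{15}{14}\sigma. \tag{10}$$
All margins stay positive. In particular, the unit increments of $g$ lie in $(1-\varepsilon,1)$. Since $\frac78\cdot\frac{15}{14}<1$, the exponent $\beta$ does not increase from an interval to its children.

**Location of the digits.** Fix $1\le n<N/8$. Let $\sigma_t$ and $\beta_t$ refer to $I_t$, and put
$$\alpha_i=\operatorname{sc}(\ell_{t_i}),\qquad J=J(\lfloor g(n)\rfloor)\setminus\{0\}.$$
If $j\in J$, the digits of $g(n)$ in positions $j$ and $j-1$ differ. So
$$\operatorname{dist}\big(g(n),2^{j+1}\mathbb Z\big)\ge2^{j-1}.$$

Apply (2) to $g$. By (9), the terms with $\beta_t>j$ lie in $2^{j+1}\mathbb Z$. Each term has absolute value at most $\ell_t$, so the terms with $\ell_t<2^{j-4}$ have total absolute value less than $8\cdot2^{j-4}=2^{j-1}$. Therefore some $t\in U$ satisfies $\beta_t\le j\le\operatorname{sc}(\ell_t)+3$.

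This $t$ is $t_i$ or $t_i-1$ for some $i$. Using $\ell_{t_i-1}\le8\ell_{t_i}$ and the monotonicity of $\beta$, we get
$$J\subset\bigcup_{i=1}^{q+1}V_i,\qquad V_i=[\beta_{t_i},\alpha_i+6]\cap\mathbb Z. \tag{11}$$
Both ends of the window $V_i$ are nonincreasing in $i$. By (9),
$$|V_i|\le K_i+H+19,\qquad\text{where }K_i=\max\Big(0,\log\frac{\varepsilon}{4\sigma_{t_i}}\Big).$$

**Counting the digits.** Let $\gamma=\log(29/28)$ and $L_i=t_{i+1}-t_i$. There is no turn before $t_1$, so (10) gives $K_1=0$. From $t_i$ to $t_{i+1}$ there is one turn, followed by $L_i-1$ other steps. By (10) again,
$$K_{i+1}\le\max\big(0,\ K_i+1-\gamma(L_i-1)\big)\le K_i+2-\min(\gamma L_i,K_i).$$
Summing these inequalities gives, for every $r\le q+1$,
$$K_r+\sum_{i<r}\min(\gamma L_i,K_i)\le2r. \tag{12}$$

By the monotonicity of the windows, $|V_i\setminus V_{i+1}|\le\alpha_i-\alpha_{i+1}\le3L_i$. With (12), this yields
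$$|V_1\cup\dots\cup V_r|\le|V_r|+\sum_{i<r}\min(3L_i,|V_i|)\lesssim Hr.$$
The windows which meet $[j,\infty)$ form an initial segment of the list. Hence (11) gives, for every $j\ge1$,
$$|J\cap[j,\infty)|\lesssim H\,\#\{i:\alpha_i+6\ge j\}.$$
Summation by parts against the nondecreasing weight $(j+1)^{d-1}$, followed by Lemma 3, gives
$$\sum_{j\in J}(j+1)^{d-1}\lesssim H\sum_{i=1}^{q+1}(\alpha_i+7)^{d-1}\lesssim H\,W(n,P(n)).$$
The omitted position $j=0$ contributes at most $1$. ∎

### G. Proof of Property 3

We assign a set $Y_I$ of $|I|$ points to each interval $I$ of the bisection. The root receives the points $(2k-1)/(2N)$, $1\le k\le N$, whose star discrepancy is $\frac12$.

Suppose that the left child of $I$ has length $\theta|I|$. Sort $Y_I$ increasingly. Give its $k$-th point to the left child if $\lfloor\theta k\rfloor>\lfloor\theta(k-1)\rfloor$, and to the right child otherwise. Each child receives the correct number of points.

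If $k$ points of $Y_I$ lie below $y$, then $\lfloor\theta k\rfloor$ of them go left and $k-\lfloor\theta k\rfloor$ go right. Since $\frac18\le\theta\le\frac78$, each child $I'$ satisfies
$$\|D_{Y_{I'}}\|_\infty\le\tfrac78\|D_{Y_I}\|_\infty+1.$$
By induction, $\|D_{Y_I}\|_\infty\le8$ for all $I$.

Give worker $n$ the single point of $Y_{[n-1,n]}$. Then $D_b-D_a=D_{Y_{[a,b]}}$ for every interval $[a,b]$ of the bisection. The points $c_t$ and $e_t$ are the ends of the old child of $I_t$. So (2) and Lemma 3 give
$$\|D_n\|_\infty\le8(q+1)\lesssim W(n,P(n)).\qquad∎$$
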